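\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\paragraph}[1]{\vspace{.05in}\noindent\textbf{#1.~~}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Interval Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
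The \emph{interval universal approximation} (IUA) theorem of \citet{wang} says that, for any continuous function $f$ on a compact set and any squashable activation, some neural network has interval bounds that nearly match the range of $f$ on every box. The existing proof builds indicator functions of grid boxes, cuts $f$ into slices, and tracks the precision lost at each stage.

We give a short, self-contained proof by a different route. We encode each box in $\R^m$ as two points of $\R^{2m}$. The minimum and maximum of $f$ over boxes then become the values of a single \emph{monotone} function, and the theorem becomes a statement about ordinary uniform approximation. That statement follows from one log-sum-exp formula and the approximation of an increasing function of one variable by a staircase.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Neural networks and intervals}
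A cheap way to bound a neural network $N$ on a box $B$ of inputs is to run it in interval arithmetic, an instance of abstract interpretation \citep{cousot,gehr}. The resulting interval $N^\#(B)$ can be far wider than the true range. For example, the expression $x-x$ evaluates to $[-1,1]$ on $[0,1]$. The classical universal approximation theorem \citep{cybenko,hornik} controls only the function that a network computes, so it does not guarantee useful interval bounds.

\paragraph{Interval universal approximation}
\citet{baader} proved that every continuous $f$ on a compact domain nevertheless admits a ReLU network for which $N^\#(B)$ is close to $[\min f(B),\max f(B)]$ on all boxes at once. \citet{wang} extended this to all \emph{squashable} activations. The two proofs share a plan: approximate the indicator of every box of a grid, combine indicators into horizontal slices of $f$, and add up the slices. In the general case this takes eleven auxiliary statements, followed by a split of the final sum into five parts, each estimated from the inside and from the outside. This suggests a question:

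\begin{tcolorbox}
Can the IUA theorem be proved by pointwise approximation alone, with no accounting of lost interval precision?
\end{tcolorbox}

\paragraph{From intervals to monotone functions}
We show that it can. Suppose $N(x)=M(x,-x)$, where $M$ has nonnegative weights and nondecreasing activations. Then interval arithmetic just evaluates $M$ twice:
\[
N^\#([l,u])=[\,M(l,-u),\ M(u,-l)\,].
\]
So we want $M(l,-u)\approx\min f([l,u])$ and $M(u,-l)\approx\max f([l,u])$. Whatever $f$ is, these target values fit together into one monotone function of $2m$ variables. It remains to approximate a monotone function by a monotone network, and this can be done directly.

\paragraph{Contributions}
\begin{enumerate}
\item We prove the IUA theorem from two elementary lemmas, with no grid, no indicators of boxes and no slicing of $f$. The proof covers every compact domain and every squashable activation, continuous or not, and it invokes no other approximation theorem. (Section~\ref{sec:proof})
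\item We spell out a convention of \citet{wang} on composite activations, which we also adopt, and show that the theorem would be false without it. The main proof does not depend on this observation. (Section~\ref{sec:interval} and Appendix~\ref{app:convention})
\end{enumerate}
The doubling of variables comes from the theory of mixed-monotone systems, and the universality of monotone networks is known in several forms. Section~\ref{sec:related} gives the sources. To our knowledge, what is new is the derivation of IUA from these ideas.

\section{Squashable Activation Functions}\label{sec:squashable}

The definitions in this section and the next are those of \citet{wang}.

\begin{definition}[Neural networks]
A network with activation $t:\R\to\R$ and inputs $x_1,\dots,x_m$ is an expression generated by
\[
N \ ::=\ c \ \mid\ x_i \ \mid\ N_1+N_2 \ \mid\ c*N_1 \ \mid\ t(N_1),\qquad c\in\R.
\]
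\end{definition}

\begin{definition}[Squashable activations]\label{def:squashable}
An activation $t$ is \emph{squashable} if some one-input network with activation $t$ computes a nondecreasing function $t'$ whose limits at $-\infty$ and $+\infty$ are finite and distinct.
\end{definition}

\begin{example}\label{ex:activations}
For sigmoid, tanh and softsign, take $t'=t$. For ReLU, ELU, softplus and smooth ReLU, take $t'(z)=t(1-t(-z))$.
\end{example}

\paragraph{The squashing unit}
Shifting the output of $t'$ and multiplying it by a positive constant gives a \emph{unit} $s$ such that
\begin{equation}\label{eq:unit}
s:\R\to[0,1]\text{ is nondecreasing},\qquad \lim_{z\to-\infty}s(z)=0,\qquad \lim_{z\to\infty}s(z)=1.
\end{equation}
We build all our networks from $s$. Writing out each copy of $s$ yields a network whose only activation is $t$.

\section{The Interval Universal Approximation Theorem}\label{sec:iua}

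\subsection{Interval Abstraction}\label{sec:interval}

Vectors are compared coordinatewise. A \emph{box} is a set $[l,u]=\{x\in\R^m: l\leq x\leq u\}$ with $l\leq u$. It may be degenerate.

\begin{definition}[Interval semantics]
For a box $B=[l,u]$, the interval $N^\#(B)$ is computed recursively. A constant $c$ gives $[c,c]$, and the input $x_i$ gives $[l_i,u_i]$. The operations act by
\begin{align*}
[a,b]+^\#[a',b']&=[a+a',\,b+b'],\\
c*^\#[a,b]&=[\min(ca,cb),\,\max(ca,cb)],\\
t^\#([a,b])&=[\min t([a,b]),\,\max t([a,b])].
\end{align*}
\end{definition}

\paragraph{Interpreting the unit}
\citet[Section~4.1]{wang} replace $t$ by $s$ and then interpret $s$ as one activation, so that
\begin{equation}\label{eq:transformer}
s^\#([a,b])=[s(a),s(b)].
\end{equation}
We use the same convention. For every activation in Example~\ref{ex:activations}, evaluating $s$ one operation at a time also gives \eqref{eq:transformer}, because $s$ is a chain of monotone maps, each of which sends endpoints to endpoints. For arbitrary squashable activations the convention cannot be dropped (Appendix~\ref{app:convention}).

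\subsection{Statement of the Theorem}

\begin{definition}[$\delta$-interval approximation]
A network $N$ \emph{$\delta$-interval approximates} $f:C\to\R$ if every box $B\subseteq C$ satisfies
\begin{equation}\label{eq:goal}
[\min f(B)+\delta,\ \max f(B)-\delta]\ \subseteq\ N^\#(B)\ \subseteq\ [\min f(B)-\delta,\ \max f(B)+\delta].
\end{equation}
The leftmost interval is empty if its endpoints are out of order.
\end{definition}

\begin{tcolorbox}
\begin{theorem}[Interval universal approximation; \citealp{wang}]\label{thm:main}
Suppose that $C\subset\R^m$ is compact, $f:C\to\R$ is continuous, $t$ is squashable, and $\delta>0$. Then some network with activation $t$ $\delta$-interval approximates $f$.
\end{theorem}
\end{tcolorbox}

\section{Proof of the IUA Theorem}\label{sec:proof}

We first restate the theorem as uniform approximation of a monotone function $\hf$. We then show that any continuous nondecreasing function of one variable can serve as a building block. Finally, we approximate $\hf$ by a formula made of such blocks. We may assume that $C$ is nonempty.

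\subsection{Encoding Boxes as Points}

To a box $B=[l,u]$ we attach the two points
\[
B^-=(l,-u),\qquad B^+=(u,-l)
\]
of $\R^{2m}$. Let $K$ be the set of all points $B^-$ and $B^+$ with $B\subseteq C$. Define $\hf:K\to\R$, and $\hN:K\to\R$ for each network $N$, by
\[
[\,\hf(B^-),\ \hf(B^+)\,]=[\min f(B),\ \max f(B)],\qquad
[\,\hN(B^-),\ \hN(B^+)\,]=N^\#(B).
\]
These definitions are consistent: $B^-=D^+$ holds only if $B=D$ is a single point, and then both right-hand sides are single points. Both inclusions in \eqref{eq:goal} will follow once we find $N$ with
\begin{equation}\label{eq:uniform}
|\hN-\hf|\leq\delta\quad\text{on }K.
\end{equation}
In this notation, a constant network gives a constant function, and the interval rules read
\begin{equation}\label{eq:rules}
\begin{gathered}
\widehat{x_i}(q)=q_i,\qquad \widehat{-x_i}(q)=q_{m+i},\\
\widehat{N_1+N_2}=\hN_1+\hN_2,\qquad \widehat{c*N}=c\,\hN\ \ (c\geq0),\qquad \widehat{s(N)}=s\circ\hN.
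\end{gathered}
\end{equation}

\begin{example}
For $f(x)=|x|$ on $[-1,1]$, we have $K=[-1,1]^2$ and $\hf(q)=\max(q_1,q_2,0)$. Thus $\hf$ is monotone although $f$ is not.
\end{example}

\begin{lemma}[The target is monotone]\label{lem:monotone}
The set $K$ is compact, $\hf$ is continuous, and $\hf(p)\leq\hf(q)$ whenever $p,q\in K$ and $p\leq q$.
\end{lemma}

\begin{proof}
If the corners of two boxes differ by at most $r$ in every coordinate, then each point of either box is within $\ell_\infty$-distance $r$ of the other box. Since $C$ is closed, a limit of boxes in $C$ therefore lies in $C$. So the points $B^-$ form a closed bounded set, as do the points $B^+$. By the same observation and the uniform continuity of $f$, the function $\hf$ is continuous on each of these two closed sets, and hence on their union $K$.

For monotonicity, let $B=[l,u]$ and $D=[l',u']$ be boxes in $C$. Then
\[
\begin{array}{lclclcl}
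B^-\leq D^- &\Rightarrow& l\leq l',\ u'\leq u &\Rightarrow& B\supseteq D &\Rightarrow& \min f(B)\leq\min f(D),\\[2pt]
B^+\leq D^+ &\Rightarrow& u\leq u',\ l'\leq l &\Rightarrow& B\subseteq D &\Rightarrow& \max f(B)\leq\max f(D),\\[2pt]
B^-\leq D^+ &\Rightarrow& l\leq u',\ l'\leq u &\Rightarrow& B\cap D\neq\emptyset &\Rightarrow& \min f(B)\leq\max f(D),\\[2pt]
B^+\leq D^- &\Rightarrow& u\leq l',\ u'\leq l &\Rightarrow& B=D\text{ is a point} &\Rightarrow& \max f(B)=\min f(D).
\end{array}
\]
Every comparison $p\leq q$ in $K$ has one of these forms.
\end{proof}

\subsection{Approximating Increasing Functions of One Variable}

Let $\A$ be the set of continuous functions on $K$ that are uniform limits of functions $\hN$. By \eqref{eq:rules}, $\A$ contains the constants and the coordinates $q_1,\dots,q_{2m}$, and it is closed under sums and nonnegative multiples. We need one more closure property.

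\begin{lemma}[Staircases]\label{lem:staircase}
If $h\in\A$ takes values in $[a,b]$ and $\varphi:[a,b]\to\R$ is continuous and nondecreasing, then $\varphi\circ h\in\A$.
\end{lemma}

\begin{proof}
We may assume $\varphi(a)<\varphi(b)$. Extend $\varphi$ by constants to a uniformly continuous function on $\R$. Given $n\geq2$, put $\eta=(\varphi(b)-\varphi(a))/n$ and choose $z_1<\dots<z_n$ with $\varphi(z_j)=\varphi(a)+j\eta$. The staircase $\varphi(a)+\eta\sum_j\one[z\geq z_j]$ is within $\eta$ of $\varphi(z)$ for all $z\in\R$.

Let $r$ be half the smallest gap between the $z_j$. By \eqref{eq:unit}, there is $\mu>0$ such that $s(\mu y)$ is within $1/n$ of $\one[y\geq0]$ whenever $|y|\geq r$. Set
\[
\psi(z)=\varphi(a)+\eta\sum_{j=1}^n s\bigl(\mu(z-z_j)\bigr).
\]
For a given $z$, at most one $j$ has $|z-z_j|<r$. That summand differs from $\one[z\geq z_j]$ by at most $1$, and every other summand by at most $1/n$. Hence $|\psi-\varphi|\leq3\eta$ on $\R$.

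For any network $N$, the expression $\psi(N)$ is a network, and $\widehat{\psi(N)}=\psi\circ\hN$ by \eqref{eq:rules}. Therefore
\[
\bigl|\widehat{\psi(N)}-\varphi\circ h\bigr|\ \leq\ 3\eta+\bigl|\varphi\circ\hN-\varphi\circ h\bigr|.
\]
The right side tends to $0$ uniformly on $K$ as $n\to\infty$ and $\hN\to h$ uniformly.
\end{proof}

\subsection{Completing the Proof}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon=\delta/3$. The continuous function $\rho(p,q)=\sum_{i}\max(p_i-q_i,0)$ vanishes only when $p\leq q$. By Lemma~\ref{lem:monotone}, it is therefore positive on the compact set
\[
E=\{(p,q)\in K\times K:\ \hf(p)\geq\hf(q)+\epsilon\}.
\]
Let $L\geq0$ be an upper bound for $(\hf(p)-\hf(q))/\rho(p,q)$ on $E$. For $p,q\in K$, define
\[
h_p(q)=\hf(p)-L\rho(p,q)=\hf(p)+L\sum_{i=1}^{2m}\min(q_i-p_i,0).
\]
Then $h_p(q)\leq\hf(q)+\epsilon$. This holds on $E$ by the choice of $L$, and off $E$ because $h_p(q)\leq\hf(p)$. Since $h_p(p)=\hf(p)$, the relatively open sets $\{q: h_p(q)>\hf(q)-\epsilon\}$ cover $K$. Let $P\subseteq K$ index a finite subcover. Then $\max_{p\in P}h_p$ is within $\epsilon$ of $\hf$ on $K$.

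Choose $k>0$ with $(\log|P|)/k\leq\epsilon$, and put
\begin{equation}\label{eq:formula}
F=\frac1k\log\sum_{p\in P}e^{k h_p}.
\end{equation}
The sum lies between its largest term and $|P|$ times that term. So $F$ is within $\epsilon$ of $\max_{p\in P}h_p$, and within $2\epsilon$ of $\hf$.

Now apply Lemma~\ref{lem:staircase} three times. With $\varphi(z)=\min(z,0)$, it gives $h_p\in\A$. With $\varphi=\exp$, it shows that the sum in \eqref{eq:formula} belongs to $\A$. That sum takes values in a compact subinterval of $(0,\infty)$, so $\varphi=\log$ gives $F\in\A$. Hence some network $N$ has $|\hN-F|\leq\epsilon$ on $K$, and this network satisfies \eqref{eq:uniform}.
\end{proof}

\paragraph{Complexity of the construction}
Each use of Lemma~\ref{lem:staircase} adds one layer of units $s$. The network thus has three such layers, as does that of \citet{wang}. We claim no improvement in the number of neurons.

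\section{Related Work}\label{sec:related}

\paragraph{Interval universal approximation}
The closest works are \citet{baader}, who discovered the theorem for ReLU, and \citet{wang}, who proved the general form treated here. From the latter we keep the dilation of a squashing unit into an approximate step. The staircase in Lemma~\ref{lem:staircase} is a classical device and is the one-variable counterpart of their slicing. They slice $f$ itself, so every slice needs its own multivariate network and its own interval analysis. We apply the staircase only to $\min(z,0)$, $\exp$ and $\log$, where a step is a single unit. The hardness results of \citet{wang} are separate from IUA, and we do not revisit them.

\citet{mirman} show that exact interval bounds are in general unattainable with ReLU networks. \citet{baader24} show that they are attainable for monotone piecewise linear functions of one variable, a fact closely related to Lemma~\ref{lem:staircase}. \citet{hwang} prove an analogue of IUA for floating-point networks.

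\paragraph{Mixed monotonicity}
Bounding a function on boxes through a monotone function of twice as many variables is standard in control theory. Up to the sign of its second argument, $\hf$ is a restriction of the \emph{tight decomposition function} of \citet{yang}; see also \citet{abate}. \citet{jafarpour} relate decomposition functions to interval inclusion functions in their analysis of neural-network controllers. The monotonicity in Lemma~\ref{lem:monotone} is a version of these facts for an arbitrary compact domain. \citet{fingerhut} use mixed monotonicity to train networks that are easy to verify.

\paragraph{Monotone approximation}
Universality of monotone networks was established for min--max networks by \citet{sill}, and for threshold or saturating units by \citet{daniels}, \citet{mikulincer} and \citet{sartor}. Lemma~\ref{lem:staircase} and Section~\ref{sec:complete} prove the version we need, on an arbitrary compact set, from familiar parts. The envelope $\max_p h_p$ is a one-sided form of the extension formula of \citet{mcshane}, and the covering argument is that of \citet{stone}. \citet{besnard} proves an ordered Stone--Weierstrass theorem whose main hypothesis, like the conclusion of Lemma~\ref{lem:staircase}, is closure under nondecreasing functions of one variable. Log-sum-exp is the standard smooth maximum, and \citet{igel} uses it in monotone networks.

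\section{Conclusion}

Interval approximation of a continuous function of $m$ variables reduces to uniform approximation of a monotone function of $2m$ variables. After this change of variables, interval arithmetic enters only through the identities \eqref{eq:rules}, and the lower and upper bounds are handled by the same estimate. The IUA theorem then follows from a staircase and a smooth maximum.

\appendix

\section{The Convention on Composite Activations}\label{app:convention}

One could try to read Theorem~\ref{thm:main} without convention \eqref{eq:transformer}, applying $t^\#$ separately to every copy of $t$. As noted in Section~\ref{sec:interval}, this changes nothing for the activations of Example~\ref{ex:activations}. In the full generality of Definition~\ref{def:squashable}, however, that reading is false.

\begin{proposition}
There is a squashable $t$ with the following property. If every copy of $t$ is interpreted separately, then no network with activation $t$ $\delta$-interval approximates $f(x)=\max(x-1,0)$ on $[0,2]$ for any $\delta<1/6$.
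\end{proposition}

\begin{proof}
Let $g(z)=(-1)^{\lfloor z\rfloor}$ for rational $z$ and $g(z)=-(-1)^{\lfloor z\rfloor}$ for irrational $z$. Put $t(z)=g(z)+\one[z\geq0]$. Since $g(z+1)=-g(z)$, we have
\[
t(z)+t(z+1)=\one[z\geq0]+\one[z\geq-1],
\]
so $t$ is squashable. The values of $t$ lie in $\{-1,0,1,2\}$, and on every nondegenerate interval $t$ takes two values that differ by $2$. Hence $t^\#$ maps every nondegenerate interval to an interval of width $2$ or $3$.

Let $w_j(N)$ be the width of $N^\#([0,j])$ for $j=1,2$. We show by induction that $w_2(N)\leq2w_1(N)$ for every network $N$. This holds for constants and for the input. It is preserved by sums, which add widths, and by multiplication by $c$, which scales widths by $|c|$. Now consider $t(N)$. If $w_1(N)=0$, then $w_2(N)=0$, and both widths of $t(N)$ vanish. Otherwise $w_2(t(N))\leq3<4\leq2w_1(t(N))$.

If $N$ $\delta$-interval approximates $f$, then \eqref{eq:goal} gives $w_1(N)\leq2\delta$ and $w_2(N)\geq1-2\delta$. Thus $1-2\delta\leq4\delta$, that is, $\delta\geq1/6$.
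\end{proof}

\end{document}
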